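# Feature Elimination in Kernel Machines: the loss function sets the limit on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive feature elimination with a Gaussian kernel is known to be consistent when the number of features is $O(\log n)$. For binary features we determine the best constant that any procedure can achieve in this bound, for every continuous convex loss with bounded minimizers. The constant is set by an algebraic degree of the loss. For an arbitrary design the limit is $c\log_2 n$, and the possible values of $c$ are exactly $7/6,\,23/22,\,39/38,\dots$ and $1$. For the uniform design they are $1$ and the numbers $2r/(2r-1)$ with $r\ge1$ an integer, except that $6/5$ never occurs. Four case studies compute the constants of standard losses.

## 1. Introduction

Whether a feature is redundant depends on what is being predicted. A feature may change a class probability without changing the best classifier, or change a median without changing a mean. The set of features that a learning method can discard therefore depends on its loss function.

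Dasgupta, Goldberg and Kosorok (2013), hereafter DGK, build their theory of feature elimination on this notion. They define the correct feature space by deleting a maximal set $J_*$ of features without raising the minimal risk in a reproducing kernel Hilbert space (RKHS). Their risk-RFE algorithm, a modification of the method of Guyon et al. (2002), finds $J_*$ by using a gap between the risks of correct and incorrect deletions. Their analysis treats all convex, locally Lipschitz losses alike, and for the Gaussian kernel it allows $d=O(\log n)$ features. We ask what the best constant in this bound is, and whether it depends on the loss. The constant matters because it is the reciprocal of the exponent of the required sample size.

Earlier sharp results concern particular targets. Comminges and Dalalyan (2011) show that the number of relevant variables of a smooth regression function can grow at most logarithmically. For a noiseless Boolean function of $k$ variables, Beretta, Harms and Koch (2025) obtain the optimal sample size for feature selection, whose exponential factor is $2^{k/2}$. The closest work is that of Canonne, Diakonikolas, Kane and Stewart (2018). They show that, at fixed separation, testing the conditional independence of two bits given a variable with $N$ values takes order $N^{6/7}$ observations. This is one elimination step for least squares with binary labels. For general losses, Dai, Shen and Pan (2021) construct tests based on differences of risks. Sutherland (2026) shows that, for continuous features, lossless selection cannot be tested consistently without assumptions. We know of no earlier determination of the sample size for a general loss.

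Our contributions are the following.

1. We **determine the sample size for every loss**, for arbitrary designs and for the uniform design. When the loss has finite degree, our bounds agree up to a factor $\log d$.
2. We **find all exponents that occur**. Under the uniform design the sample size is about $2^{\gamma d}$, where $\gamma$ is one of $1/2,\,3/4,\,7/8,\,9/10,\,11/12,\dots$ or $1$. No loss has $\gamma=5/6$.
3. We show that **an exponent below one is exceptional**: the derivatives of the loss must then span at most three dimensions. The hinge, $\epsilon$-insensitive, pinball and Huber losses all have exponent one.

Section 2 states the results and Section 3 contains the case studies. The theorems are proved in Section 4, and Section 5 is a discussion. Supporting results are proved in the Appendix.

## 2. The dimension limit for feature elimination

### 2.1. The problem description

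We observe $n$ independent copies of $(X,Y)\sim P$, where $X\in\{0,1\}^d$, $d\ge2$, and $Y$ lies in a compact set $\mathcal Y\subset\mathbb R$. We assume the following throughout.

**Condition 1.** The loss $L:\mathcal Y\times\mathbb R\to[0,\infty)$ is continuous, and convex in its second argument. Each $L(y,\cdot)$ has a minimizer in a fixed interval $[-M,M]$, and no point minimizes all of them.

Let $H$ be the RKHS of a Gaussian kernel. DGK's space $H^J$ is obtained by setting the coordinates in $J$ to zero. On $\{0,1\}^d$ it consists of all functions of $x_{J^c}$, so its minimal risk is

$$\mathcal R(J)=\min_f E\,L\big(Y,f(X_{J^c})\big).$$

This is nondecreasing in $J$. Call $J$ *null* if $\mathcal R(J)=\mathcal R(\emptyset)$. As in DGK's assumption (A2), $P$ has *gap* $\epsilon$ if every other $J$ satisfies $\mathcal R(J)\ge\mathcal R(\emptyset)+\epsilon$.

Let $n_L(d,\epsilon)$ be the least $n$ for which some procedure returns an inclusion-maximal null set with probability at least $2/3$, for every $P$ with gap $\epsilon$. Define $n_L^u(d,\epsilon)$ in the same way, with $X$ uniformly distributed. Our lower bounds use only laws with a unique maximal null set.

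### 2.2. Mathematical formulation

Let $\mathcal P$ be the set of laws on $\mathcal Y$, which is compact in the weak topology, and write $Qa=\int a\,dQ$. Let $\Gamma(Q)$ be the set of minimizers of $t\mapsto QL(\cdot,t)$ that lie in $[-M,M]$. It is a nonempty compact interval, and $\Gamma$ has a closed graph.

Write $Q\sim Q'$ if $\Gamma(Q)$ meets $\Gamma(Q')$, and $Q\prec Q'$ if $\Gamma(Q)$ lies strictly to the left of $\Gamma(Q')$. The relation $\prec$ is open. By Condition 1 we can fix two laws $R_1\prec R_2$. The *agreement set* of $L$ is

$$\mathcal A=\{(Q,Q')\in\mathcal P^2:Q\sim Q'\}.$$

**Definition 1.** The *total degree* $r=r(L)$ is the least integer for which $\mathcal A$ is the zero set of a function

$$p(Q,Q')=\sum_{i=0}^r\big(Q^{\otimes i}\otimes Q'^{\otimes(r-i)}\big)h_i,\qquad h_i\in C(\mathcal Y^r).\tag{1}$$

The *partial degree* $m=m(L)$ is the least integer for which $\mathcal A$ is the zero set of a function

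$$p(Q,Q')=\big(Q^{\otimes m}\otimes Q'^{\otimes m}\big)h,\qquad h\in C(\mathcal Y^{2m}).\tag{2}$$

A degree is infinite if there is no such integer.

We call these functions polynomials. For finite $\mathcal Y$ they are ordinary polynomials in the probabilities, of total degree at most $r$ in (1), and of degree at most $m$ in each argument in (2). Since $m\le r\le2m$, the two degrees are finite together.

To describe one deletion, let $\mathcal W$ be the set of laws of a pair $(U,Y)\in\{0,1\}\times\mathcal Y$. Let $\mathcal W^u$ be the subset on which $U$ is uniform. For $W\in\mathcal W$ put

$$\Psi(W)=\min_t E_WL(Y,t)-\min_{t_0,t_1}E_WL(Y,t_U).$$

This function is continuous and nonnegative. It vanishes exactly when $U$ is degenerate or the conditional laws $Q_0,Q_1$ of $Y$ satisfy $Q_0\sim Q_1$. For $j\notin J$, let $Z=X_{(J\cup\{j\})^c}$ and let $W_z$ be the law of $(X_j,Y)$ in the *cell* $\{Z=z\}$. Then

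$$\mathcal R(J\cup\{j\})-\mathcal R(J)=\sum_zP(Z=z)\,\Psi(W_z).\tag{3}$$

### 2.3. The feature elimination algorithm

Suppose the degrees are finite. Let $I_i(u)$ indicate that the first $i$ entries of a binary vector $u$ are zero and the others are one.

- For the uniform design, put $k=2r$ and $g_0(u,y)=\sum_iI_i(u)h_i(y)$, with $h_i$ from (1).
- For an arbitrary design, put $k=4m$ and $g_0(u,y)=I_m(u)h(y)$, with $h$ from (2).

In both cases $g=g_0\otimes g_0$ is a bounded function of $k$ observations of $(U,Y)$. The function

$$f(W)=W^{\otimes k}g=\big(W^{\otimes k/2}g_0\big)^2\tag{4}$$

is continuous and nonnegative. It has the same zeros as $\Psi$, on $\mathcal W^u$ in the first case and on $\mathcal W$ in the second.

**Algorithm 1.** Divide the sample into equal batches and set $J=\emptyset$. For $j=1,\dots,d$:

STEP 1. In each batch, sort the observations into cells by $Z=X_{(J\cup\{j\})^c}$. Within each cell, form as many disjoint groups of size $k$ as possible, in order of observation.

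STEP 2. Let $B$ be the number of groups in the batch, and let $T$ be the sum over the groups of $g$, evaluated at their values of $(X_j,Y)$. The batch votes to keep feature $j$ if $T>4\|g\|_\infty\sqrt B$.

STEP 3. Add $j$ to $J$ unless a majority of the batches vote to keep it.

The output is $J$.

### 2.4. Heuristics on why the degree matters

A cell with $k$ observations reveals only polynomials of degree $k$ in its law. A polynomial that defines $\mathcal A$ with minimal degree changes sign across $\mathcal A$, so it can cancel between cells. It has to be squared, which doubles the number of observations needed in a cell. With $N$ equally likely cells, groups of size $k$ first appear when $n^k/N^{k-1}$ is of order one. An arbitrary design can also supply order $n$ uninformative groups, so that $n^k/N^{k-1}$ must exceed $\sqrt n$.

### 2.5. Main results

Put

$$\gamma=1-\frac1{8m-1},\qquad \gamma_u=1-\frac1{2r},$$

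with $\gamma=\gamma_u=1$ if the degrees are infinite.

**Theorem 1.** *Assume Condition 1. The constants $C$ below depend only on $L$ and $\epsilon$.*

*(a) If the degrees are finite, then for every $\epsilon>0$ Algorithm 1 gives*

$$n_L(d,\epsilon)\le C\,2^{\gamma d}\log d,\qquad n_L^u(d,\epsilon)\le C\,2^{\gamma_ud}\log d.$$

*There are $c,\epsilon_L>0$ such that, for $\epsilon\le\epsilon_L$ and all large $d$,*

$$n_L(d,\epsilon)\ge c\,2^{\gamma d},\qquad n_L^u(d,\epsilon)\ge c\,2^{\gamma_ud}.$$

*(b) If the degrees are infinite, then $n_L^u(d,\epsilon)\le n_L(d,\epsilon)\le C2^d$. For every $a<1$ there is an $\epsilon>0$ such that $n_L^u(d,\epsilon)\ge2^{ad}$ for all large $d$.*

The next theorem describes the degrees. Let $T_L$ be the set of $t$ that lie strictly between $\Gamma(\delta_y)$ and $\Gamma(\delta_{y'})$ for some $y,y'\in\mathcal Y$.

**Theorem 2.** *Assume Condition 1.*

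*(a) The finite values taken by $m(L)$ are exactly the odd positive integers. The finite values taken by $r(L)$ are exactly the positive integers other than $3$.*

*(b) We have $r=1$ if and only if $\mathcal A=\{Qa=Q'a\}$ for some $a\in C(\mathcal Y)$. The conditions $m=1$ and $r\le2$ are equivalent. They hold if and only if $\mathcal A=\{Qa\,Q'b=Q'a\,Qb\}$ for some $a,b\in C(\mathcal Y)$.*

*(c) If the degrees are finite, then every $L(y,\cdot)$ is differentiable on $T_L$, and the functions $\partial_tL(\cdot,t)$, $t\in T_L$, span a space of dimension at most three.*

**Corollary 3.** *If $d\le c\log_2n$ with $c<1/\gamma$, then for every fixed gap a maximal null set can be found with error probability tending to zero, uniformly in $P$. If $d\ge c\log_2n$ with $c>1/\gamma$, this is impossible for some fixed gap. For the uniform design the same holds with $1/\gamma_u$.*

## 3. Case studies

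The table gives the constant in the limit $d\approx c\log_2n$.

| Loss | $(m,r)$ | Arbitrary design | Uniform design |
|---|---|---|---|
| Least squares, squared hinge | $(1,1)$ | $7/6$ | $2$ |
| $(1-t/y)^2$ | $(1,2)$ | $7/6$ | $4/3$ |
| $(1-t/y)^2+t^4$ | $(3,4)$ | $23/22$ | $8/7$ |
| Hinge, $\epsilon$-insensitive, pinball, Huber | $(\infty,\infty)$ | $1$ | $1$ |

### 3.1. Case Study 1: Means

For least squares, and for the squared hinge loss with labels $\pm1$ and $M=1$, the set $\Gamma(Q)$ consists of the mean of $Q$. Hence $m=r=1$.

The logistic loss with binary labels does not satisfy Condition 1. However, its function $\Psi$ is continuous and has the same zeros as that of least squares. The proof of Theorem 1(a) depends on the loss only through these two properties, so the same rates hold.

### 3.2. Case Study 2: Relative error

For $L(y,t)=(1-t/y)^2$ on $\mathcal Y=[1,2]$, the minimizer is $Q(1/y)/Q(1/y^2)$. Thus $m=1$ and $r\le2$. The laws $(\delta_1+\delta_2)/2$ and $\delta_{6/5}$ have the same minimizer. After each is mixed in equal parts with $\delta_1$, their minimizers are $14/13$ and $66/61$. Equality of expectations survives such mixing, so $r=2$ by Theorem 2(b).

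### 3.3. Case Study 3: Support vector machines and robust regression

For the hinge loss, $\mathcal A$ is a proper subset of $\mathcal P^2$ with nonempty interior, so the degrees are infinite.

For regression take $\mathcal Y=[-1,1]$ and apply Theorem 2(c).

- The pinball loss, and the $\epsilon$-insensitive loss with parameter below $1$, fail to be differentiable on $T_L$.
- Consider the Huber loss with threshold below $2$, an asymmetric squared loss, or $|y-t|^q$ with $q>1$ not an even integer. For $t$ near $-1$, the derivative $\partial_tL(\cdot,t)$ is real analytic except at one interior point, which moves with $t$. These derivatives are therefore linearly independent.
- For even $q\ge4$, the derivatives of $|y-t|^q$ span $q$ dimensions.

All these losses have infinite degrees. In particular, among the losses $|y-t|^q$ with $q\ge1$, only $q=2$ has an exponent below one.

### 3.4. Case Study 4: Losses of higher degree

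Let $\varphi,\chi$ be positive continuous functions on $\mathcal Y$ such that $1,\varphi,\chi$ are linearly independent. Let $s\ge3$ be odd. Put

$$\alpha=Q\varphi,\quad\beta=Q\chi,\quad a=Q'\varphi-\alpha,\quad b=Q'\chi-\beta.$$

We specify two losses by their derivatives. Both derivatives are increasing bijections of $\mathbb R$ in $t$, so suitable antiderivatives satisfy Condition 1.

First let $\partial_tL=t^s+\varphi(y)t-\chi(y)$. Then $Q\sim Q'$ exactly when the real root of $t^s+\alpha t-\beta$ satisfies $at=b$. Treating $a=0$ and $a\ne0$ separately shows that $\mathcal A$ is the zero set of

$$p_1=b^s+\alpha ba^{s-1}-\beta a^s.$$

This is irreducible, because it is linear in $\beta$ with coprime coefficients. Up to scale, the third loss in the table is of this form with $s=3$.

Next let $\partial_tL=\varphi(y)t^s+\chi(y)t^{s-2}-1$, and put $w=\alpha b-\beta a$. If $w\ne0$, a common minimizer is a real solution of $(t^s,t^{s-2})=(b/w,-a/w)$. If $w=0$, then $(a,b)$ is proportional to $(\alpha,\beta)$, and a common minimizer exists exactly when $a=0$. Since $s$ is odd, $\mathcal A$ is the zero set of

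$$p_2=a^s+b^{s-2}(\alpha b-\beta a)^2.$$

This is a primitive quadratic in $\alpha$, and $-a^s/b^{s-2}$ is not a square in $\mathbb R(a,b,\beta)$. So $p_2$ is also irreducible.

Restrict $\mathcal Y$ to three points for which $(\alpha,\beta)$ are affine coordinates on $\mathcal P$. By Lemma 4 below, $p_1$ and $p_2$ then have minimal total and partial degree. Restriction cannot raise either degree, so the two losses have

$$(m,r)=(s,s+1)\qquad\text{and}\qquad(m,r)=(s,s+2).\tag{5}$$

## 4. Theoretical results

### 4.1. Additional results

For finite $\mathcal Y$, let $\Omega$ be the relative interior of the simplex $\mathcal P$. Polynomials and codimensions refer to the affine hull of $\mathcal P^2$. Let $\Omega_+$ and $\Omega_-$ be the subsets of $\Omega^2$ on which $Q\prec Q'$ and $Q'\prec Q$, respectively.

**Lemma 4.** *Let $\mathcal Y$ be finite, and suppose $\mathcal A$ is the common zero set in $\mathcal P^2$ of a family of polynomials.*

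*(i) If $Q\in\Omega$ and $t\in\Gamma(Q)$, then $v(Q)=\partial_tL(\cdot,t)$ exists, is nonzero, and does not depend on the choice of $t$. For $Q'\in\mathcal P$, we have $Q\sim Q'$ exactly when $Q'v(Q)=0$, and $Q\prec Q'$ exactly when $Q'v(Q)<0$.*

*(ii) There is an irreducible polynomial $p$ whose zero set in $\mathcal P^2$ is $\mathcal A$, with $p>0$ on $\Omega_+$ and $p<0$ on $\Omega_-$. It divides every polynomial that vanishes on a semialgebraic subset of $\mathcal A$ of codimension one. It also divides every polynomial that is nonnegative on $\Omega_+$ and nonpositive on $\Omega_-$.*

*(iii) Every polynomial that is nonnegative on $\mathcal P^2$ and vanishes on $\mathcal A$ is divisible by $p^2$.*

*(iv) The polynomial $p$ is antisymmetric and has total degree $r(L)$. Moreover, $p(Q,Q+D)$ is homogeneous in $D$ of degree $m(L)$, and this degree is odd.*

Hyperplane level sets as in (i) are familiar in the theory of elicitation (Steinwart et al., 2014). Real algebraic geometry was used to bound degrees in that theory by Casalaina-Martin et al. (2017).

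The next lemma reduces general $\mathcal Y$ to the finite case. Let $F=(R_1,\dots,R_K)$ be a list of laws beginning with our fixed pair. Define a loss on $\{1,\dots,K\}$ by $L_F(i,t)=R_iL(\cdot,t)$. It satisfies Condition 1, and a weight vector $w$ has the same risk function as the mixture $R_w=\sum_iw_iR_i$.

**Lemma 5.** *We have $r(L)=\sup_Fr(L_F)$. If this is finite, there are a list $F_0$ and a polynomial $p$ with zero set $\mathcal A$ and $p(R_1,R_2)=1$, with the following property. For every list $F$ extending $F_0$, the losses $L_F$ and $L$ have the same two degrees, and $p(R_w,R_{w'})$ is the polynomial of Lemma 4 for $L_F$.*

Our lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999). A *$k$-matching* is a pair of finitely supported probability measures $\pi_0,\pi_1$ on $\mathcal W$ such that

$$\int\Psi\,d\pi_0=0<\int\Psi\,d\pi_1,\qquad\int W^{\otimes k}d\pi_0=\int W^{\otimes k}d\pi_1.$$

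The second identity then also holds for all smaller powers.

**Proposition 6.** *For every integer $1\le k<2r$ there is a $k$-matching supported on $\mathcal W^u$. If $m<\infty$, there is a $(4m-1)$-matching on $\mathcal W$.*

These three results are proved in the Appendix.

### 4.2. Proof of Theorem 1 and Corollary 3

For arbitrary designs, we adapt two ideas of Canonne et al. (2018): unbiased estimation of a polynomial within each cell, and masking the signal by heavy cells.

**Upper bounds for finite degrees.** Fix a null set $J$, a feature $j\notin J$, and a batch of size $n\ge2k$. Given the values of $Z$, the terms of $T$ are independent, and a group in cell $z$ has mean $f(W_z)$. The conditional variance of $T$ is at most $\|g\|_\infty^2B$. If $J\cup\{j\}$ is null, all these means vanish by (3) and (4). The batch then votes incorrectly with probability at most $1/16$.

Otherwise the sum in (3) is at least $\epsilon$. Call a cell *good* if $\Psi(W_z)\ge\epsilon/2$. Good cells have total probability at least $\eta=\epsilon/(2\max\Psi)$. By compactness, $f(W_z)\ge c_1>0$ on them.

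Let $N$ be the larger of $n$ and the number of cells, and put

$$\lambda=n^k/N^{k-1}\ge\min\{n,\ n^k2^{-d(k-1)}\}.$$

For the analysis only, use auxiliary randomness to cut the good cells into pieces of probability $\eta/(2N)$. The remainders have total probability at most $\eta/2$, so we obtain at least $N$ pieces. Each contains $k$ or more observations with probability at least $c_2(n/N)^k$.

These events are pairwise negatively correlated, since multinomial counts are negatively associated (Dubhashi and Ranjan, 1998). The number that occur thus has mean at least $c_2\lambda$ and variance at most its mean. It is a lower bound for the number of groups in good cells. For large $\lambda$, with probability at least $15/16$, the conditional mean of $T$ is therefore at least $c_3\lambda$.

If also $c_3\lambda>8\|g\|_\infty\sqrt B$, the conditional probability of an incorrect vote is at most $1/16$. We secure this inequality as follows.

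- For any design, $B\le n$. It suffices that $\lambda\ge C\sqrt n$, which holds if $n\ge C'2^{d(1-1/(2k-1))}$. Here $k=4m$, so the exponent is $\gamma$.
- For the uniform design, $B$ is at most $n$ and at most the number of $k$-subsets of observations that share a cell. Hence $EB\le\lambda$, and $B\le16\lambda$ with probability at least $15/16$. It suffices that $\lambda\ge C$, which holds if $n\ge C'2^{d(1-1/k)}$. Here $k=2r$, so the exponent is $\gamma_u$.

Each batch thus errs with probability at most $3/16$. With $O(\log(d/\delta))$ batches, the majority errs with probability at most $\delta/d$. The sets visited when every decision is correct form a deterministic sequence, so a union bound along this sequence gives total error at most $\delta$.

When every decision is correct, the output is null. It is also maximal, because a feature that could not be added to an earlier null set cannot be added to a larger one.

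**Upper bound for infinite degrees.** Apply Hoeffding's inequality to all functions from $\{0,1\}^d$ into a sufficiently fine grid of $[-M,M]$. If $n\ge C(2^d+\log(1/\delta))$, then with probability at least $1-\delta$ every minimal empirical risk is within $\epsilon/5$ of the corresponding $\mathcal R(J)$. Unregularized risk-RFE with stopping threshold $\epsilon/2$ then returns a maximal null set.

**Lower bound for the uniform design.** Take a $k$-matching on $\mathcal W^u$. Write $X=(Z,U)$ with $U=X_d$, and put $N=2^{d-1}$. Call a cell *free* if $z_1=z_2=1$. In each other cell, let $U$ be uniform and independent of $Y$, and let $Y$ have law $R_1$ or $R_2$ according to the parity of $z$. Under hypothesis $b\in\{0,1\}$, draw the laws $W_z$ of the free cells independently from $\pi_b$.

Let $\psi_0>0$ be the value of $\Psi$ for uniform $U$ and conditional laws $R_1,R_2$. For $j<d$, at least half of the edges of the cube in direction $j$ avoid the free cells. By (3), deleting $j$ raises the risk by at least $\psi_0/2$.

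Deleting feature $d$ costs nothing under hypothesis 0. Under hypothesis 1 its cost converges in probability to $\frac14\int\Psi\,d\pi_1$ as $d\to\infty$. So for small fixed $\epsilon$, with probability tending to one, $P$ has gap $\epsilon$, and its unique maximal null set is $\{d\}$ if $b=0$ and $\emptyset$ if $b=1$. A successful procedure therefore forces the two mixed laws of the sample to be at total variation distance at least $1/3-o(1)$.

Given the values of $Z$, these mixed laws coincide unless some cell contains more than $k$ observations. That event has probability at most $n^{k+1}/N^k$. Hence $n\ge c\,2^{dk/(k+1)}$. By Proposition 6 we may take $k=2r-1$, or any $k$ if $r=\infty$.

**Lower bound for arbitrary designs.** Put $k=4m$ and take a $(k-1)$-matching. Under $W_*$, let $U$ be uniform and independent of $Y$, and let the law of $Y$ be the average of the $Y$-marginals of the atoms of $\pi_0$ and $\pi_1$. Then $\Psi(W_*)=0$, and $dW/dW_*\le C_0$ for every atom $W$.

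Put $\theta=c_0N^{-1/(2k-1)}$, where $c_0$ is a small constant. Define a random finite measure $\Lambda=\sum_z\lambda_z\,\delta_z\otimes W_z$ as follows.

- Cells that are not free have $\lambda_z=\theta$ and the same $W_z$ as before.
- Each free cell is independently *heavy* with probability $\theta$. It then has $\lambda_z=1$ and $W_z=W_*$.
- The remaining free cells have $\lambda_z=\theta$ and independent $W_z\sim\pi_b$.

Let $P=\Lambda/|\Lambda|$. With probability tending to one, $N\theta\le|\Lambda|\le2N\theta$, and deleting any $j<d$ costs at least $\psi_0/4$. Deleting $d$ costs nothing if $b=0$. If $b=1$, it costs at least $\frac1{16}\int\Psi\,d\pi_1$ with probability tending to one.

Observe a Poisson process with intensity $\Lambda$. Given $\Lambda$ and their number, its points are independent draws from $P$. There are at least $N\theta/2$ points with probability tending to one. A successful procedure with $n\le N\theta/2$ would thus put the two mixed processes at total variation distance at least $1/3-o(1)$.

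Under either mixture the cells are independent. Relative to the Poisson process with intensity $W_*$, the density of a configuration $w_1,\dots,w_j$ in a free cell is

$$\ell_b=\theta+(1-\theta)e^{1-\theta}\theta^j\int\prod_{i=1}^j\frac{dW}{dW_*}(w_i)\,d\pi_b(W).$$

The two densities agree for $j<k$. For large $d$ we have $C_0\theta\le1$, so they always differ by at most $3(C_0\theta)^k$. Since both are at least $\theta$,

$$\big(\sqrt{\ell_0}-\sqrt{\ell_1}\big)^2\le3C_0^{2k}\theta^{2k-1}.$$

Squared Hellinger distance is subadditive over independent cells. The total variation distance is therefore at most $(3C_0^{2k}c_0^{2k-1})^{1/2}$, which is below $1/4$ for small $c_0$. Hence $n>N\theta/2\ge c\,2^{\gamma d}$.

This proves Theorem 1. Corollary 3 follows because the upper bounds depend only logarithmically on $1/\delta$. ∎

### 4.3. Proof of Theorem 2

**(a)** By Lemma 5 we may assume $\mathcal Y$ is finite. Lemma 4(iv) shows that $m$ is odd. Suppose $r=3$. Since $m\le r\le2m$, we get $m=3$.

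Then $p(Q,Q+D)$ is homogeneous of degree three in $D$ and has total degree three, so it does not depend on $Q$. By Lemma 4(i) it vanishes on a hyperplane of directions $D$. It therefore has a linear factor, contrary to irreducibility.

Case Studies 1 and 2 and equation (5) realize all the other stated values.

**(b)** If $r\le2$, then $m=1$ because $m$ is odd. Suppose $m=1$, and take $p$ from Lemma 5. On the weight simplex of any list extending $F_0$, it is affine in each argument and antisymmetric. So it extends to an alternating bilinear form on $\mathbb R^K$.

For an interior weight vector $w$, this form vanishes whenever both arguments annihilate $v(w)$. An alternating form that vanishes identically on a hyperplane has rank at most two. It therefore satisfies the Plücker identity, which, as $p(R_1,R_2)=1$, reads

$$p(Q,Q')=p(R_1,Q)\,p(R_2,Q')-p(R_1,Q')\,p(R_2,Q).$$

The maps $p(R_i,\cdot)$ are continuous and affine, so they are expectations of continuous functions. This is the required representation, and it implies $r\le2$. This step is the classical passage from bilinear preferences to weighted utility (Chew, 1983; Fishburn, 1983).

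If $r=1$, then $p$ is jointly affine and antisymmetric, so $p(Q,Q')=p(R_1,Q')-p(R_1,Q)$. The converse follows from the definition.

**(c)** First let $\mathcal Y$ have $K$ points. We show that the vectors $v(Q)$, $Q\in\Omega$, span at most three dimensions.

*The curve of derivatives.* The map $Q\mapsto[v(Q)]$ into projective space is semialgebraic, because $v(Q)$ is the normal of the hyperplane $\{Q'\in\Omega:p(Q,Q')=0\}$. Take a segment in $\Omega$ whose endpoints are strictly ordered. No such hyperplane contains two of its points, since it would then contain the whole segment. So the map is injective on the segment, and distinct points of the segment are strictly ordered.

The image of some subsegment $[Q_1,Q_2]$, with $Q_1\prec Q_2$, therefore lies in an irreducible complex projective curve $\mathcal C$. This curve has infinitely many real points, so it is invariant under conjugation. Its cone spans the complexification of a real subspace $V$.

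The set $O=\{Q\in\Omega:Q_1\prec Q\prec Q_2\}$ is open and nonempty. Each $Q\in O$ shares a minimizer with a point of $[Q_1,Q_2]$, so $[v(Q)]\in\mathcal C$. Consider

$$\mathcal I=\{(Q,Q')\in\mathbb C^K\times\mathbb C^K:\ Qv=Q'v=0\text{ for some }[v]\in\mathcal C\}.$$

This is the image of a vector bundle of rank $2K-2$ over $\mathcal C$, so it is an irreducible variety of dimension at most $2K-1$. It contains the pairs $(aQ,bQ')$ with $a,b>0$ and $(Q,Q')\in\mathcal A\cap(O\times\Omega)$. These form a real semialgebraic set of dimension $2K-1$, which is thus Zariski dense in $\mathcal I$. Let $\tilde p$ be the homogenization of $p$, of degree $m$ in each argument. We conclude that $\tilde p$ vanishes on $\mathcal I$.

*The curve lies in a plane.* We use the general position theorem (Arbarello et al., 1985, Chapter III, §1). For an irreducible curve that spans $\mathbb P^\ell$, $\ell\ge2$, it states that a general hyperplane meets the curve in as many distinct points as its degree, and that any $\ell$ of them are linearly independent. The degree is at least $\ell$.

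Suppose $\dim V\ge4$. The cone over $O$ is open in $\mathbb R^K$, so some $Q\in O$ cuts $\mathcal C$ in at least three points, no three of which are collinear. One of them is $[v(Q)]$. Let $[v']$ be another. Its conjugate also lies in the section, so $v(Q)$ is not in the span of $v'$ and $\bar v'$.

Hence there is a real vector $D$ with $Dv'=0$ and $Dv(Q)\ne0$. For small $\delta>0$, normalize $Q+\delta D$ to a law $Q'\in\Omega$. Then $(Q,Q')\in\mathcal I$, so $p(Q,Q')=0$. But $Q'v(Q)\ne0$, contrary to Lemma 4. Thus $\dim V\le3$.

*All derivatives lie in $V$.* Let $D\in\mathbb R^K$ annihilate $V$. Then $\mathcal I$ is invariant under translation of its second argument along $D$. So the derivative of $\tilde p$ in that direction vanishes on $\mathcal I$, and in particular on $\mathcal A\cap(O\times\Omega)$. By Lemma 4(ii), its restriction to $\mathcal P^2$ is a multiple of $p$. It has degree less than $m$ in $Q'$, so it is zero.

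Consequently $\tilde p(Q,Q+\delta D)=\tilde p(Q,Q)=0$ for every $Q\in\Omega$, which gives $Dv(Q)=0$. Hence $v(Q)\in V$.

*General $\mathcal Y$.* Take $t\in T_L$, lying between $\Gamma(\delta_y)$ and $\Gamma(\delta_{y'})$, and restrict $L$ to any finite set containing $y$ and $y'$. The degrees remain finite. Laws of full support near $\delta_y$ and near $\delta_{y'}$ have their minimizers on opposite sides of $t$, so some law on a segment between them has $t$ as a minimizer. The finite case thus applies at $t$. This finishes the proof, since four linearly independent functions remain independent on some finite set. ∎

## 5. Discussion

The order $d=O(\log n)$ is the same for all losses, but the sample sizes behind it differ by powers. With uniform binary features and binary labels, about $2^{d/2}$ observations identify the features of the class probability. For small gaps, identifying the features of the Bayes classifier takes nearly $2^d$. For the hinge and $\epsilon$-insensitive losses, which DGK use in their experiments, no procedure improves on the exponent of risk-RFE uniformly in the gap.

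Our results concern binary features and a fixed gap. They do not determine the dependence on $\epsilon$, or whether the factor $\log d$ is needed. For continuous features, it would be interesting to know how the degrees of the loss combine with smoothness.

## Appendix: Proofs

We use two standard facts about real algebraic sets (Bochnak, Coste and Roy, 1998). The common zeros of polynomials with no common factor have codimension at least two. A semialgebraic set of codimension at least two does not disconnect a convex open set.

### A.1. Proof of Lemma 4

**(i)** Since $\mathcal A\ne\mathcal P^2$, a nonzero polynomial vanishes on $\mathcal A$, so $\mathcal A$ has empty interior. Let $v_t^-\le v_t^+$ be the vectors of one-sided derivatives of $L$ at $t\in[-M,M]$. The convex set

$$\mathcal P_t=\{Q:t\in\Gamma(Q)\}=\{Q:Qv_t^-\le0\le Qv_t^+\}$$

has empty interior, because $\mathcal P_t^2\subset\mathcal A$.

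Let $Q\in\Omega\cap\mathcal P_t$. If $v_t^-\ne v_t^+$, one of the two inequalities is strict at $Q$. Then $\mathcal P_t$ contains half of a neighborhood of $Q$, which is impossible. So the derivative $v_t$ exists. It is nonzero because $\mathcal P_t\ne\mathcal P$.

If $t<t'$ both lie in $\Gamma(Q)$, then $v_t\le v_{t'}$ and $Qv_t=Qv_{t'}=0$. As $Q$ has full support, $v_t=v_{t'}$. The remaining assertions are the first-order conditions for the convex risk of $Q'$.

**(ii)** The vector $v(Q)$ has entries of both signs. By (i), the open sets $\Omega_+$ and $\Omega_-$ have nonempty convex fibers over every $Q\in\Omega$, so both are connected. Also by (i), every point of $\mathcal A\cap\Omega^2$ is in the closure of both.

The set $\mathcal A\cap\Omega^2$ disconnects $\Omega^2$, so it has codimension one. The polynomials defining it therefore have a common irreducible factor $p$ whose zero set in $\Omega^2$ has codimension one. Since $p$ does not divide a nonzero partial derivative of itself, its gradient is nonzero at one of these zeros. So $p$ takes both signs on $\Omega^2$.

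All zeros of $p$ in $\mathcal P^2$ lie in $\mathcal A$, so $p$ has constant sign on each of $\Omega_+$ and $\Omega_-$. Their union is dense, so the two signs are opposite, and we may assume $p>0$ on $\Omega_+$. Any polynomial that is nonnegative on $\Omega_+$ and nonpositive on $\Omega_-$ vanishes on $\mathcal A\cap\Omega^2$. In particular $p$ does.

We next show that $p$ vanishes on all of $\mathcal A$. Suppose $t\in\Gamma(Q)\cap\Gamma(Q')$ and $p(Q,Q')>0$; the other sign is symmetric. Choose neighborhoods $G,G'$ of $Q,Q'$ in $\mathcal P$ with $p>0$ on $G\times G'$. Pick $S\in G\cap\Omega$ and $S'\in G'\cap\Omega$.

For small $\delta>0$, the law $(1-\delta)Q+\delta S'$ lies in $G\cap\Omega$, so it precedes $S'$. By (i), $Qv(S')>0$, so $t$ lies strictly to the left of $\Gamma(S')$. In the same way, $t$ lies strictly to the right of $\Gamma(S)$. Both conditions are open, so some $S''$ on the segment $[S,S']$ has $t\in\Gamma(S'')$. Mixing a little of $S''$ into both $Q$ and $Q'$ gives a point of $\mathcal A\cap\Omega^2$ in $G\times G'$. There $p$ is both zero and positive, a contradiction.

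The divisibility statements follow because $p$ is irreducible.

**(iii)** By (ii), such a polynomial has the form $pq$. The factor $q$ is nonnegative on $\Omega_+$ and nonpositive on $\Omega_-$, so $p$ divides $q$.

**(iv)** By (ii), $p$ divides every polynomial that vanishes on $\mathcal A$. It therefore has minimal total and partial degrees. For the same reason $p(Q',Q)=c\,p(Q,Q')$, where $c^2=1$. The signs on $\Omega_\pm$ give $c=-1$.

Write $p(Q,Q+D)=\sum_jP_j(Q,D)$, with $P_j$ homogeneous of degree $j$ in $D$. If $Q\sim Q+D$, then $Q\sim Q+sD$ for all $s\in[0,1]$, because the sets $\mathcal P_t$ are convex. So every $P_j$ vanishes on $\mathcal A$. A nonzero $P_j$ is then a multiple of $p$ of no larger total degree, and hence a constant multiple.

Thus only one $j$ occurs, and it is the degree $m$ of $p$ in its second argument. For $Q\in\Omega$ and small $D$ with $Dv(Q)\ne0$, the values $p(Q,Q\pm D)$ have opposite signs. Hence $m$ is odd. ∎

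### A.2. Proof of Lemma 5

Substituting mixtures into (1) and (2) gives $r(L_F)\le r(L)$ and $m(L_F)\le m(L)$. Similarly, extending a list cannot lower its degrees. It remains to treat the case where $r_0=\sup_Fr(L_F)$ is finite. Let $F_0$ attain this supremum, and consider only lists extending $F_0$.

*Construction.* Let $p_F$ be the polynomial of Lemma 4 for $L_F$, scaled to equal one at the pair of vertices $(R_1,R_2)$. It is positive on $\Omega_+$, since interior pairs near $(R_1,R_2)$ lie in $\Omega_+$. By Lemma 4(ii), $p_F$ is the only polynomial of degree at most $r_0$ that has this normalization and vanishes on the agreement set of $L_F$.

This uniqueness has two consequences. If $F$ is a sublist of $F'$, then $p_{F'}$ restricts to $p_F$. In particular, by the homogeneity in Lemma 4(iv), $m(L_F)=m_0$ does not depend on $F$. If, in addition, the extra entries of $F'$ are mixtures of those of $F$, then $p_{F'}$ is obtained by substituting these mixtures into $p_F$.

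It follows that $p_F(w,w')$ equals the value of the polynomial of the list $(F_0,R_w,R_{w'})$ at its last two vertices. So $p(R_w,R_{w'})=p_F(w,w')$ defines a function $p$ on $\mathcal P^2$ unambiguously, and its zero set is $\mathcal A$.

*Continuity.* Let $(Q_n,Q_n')\to(Q,Q')$, and put $F_n=(F_0,Q_n,Q_n')$ and $F=(F_0,Q,Q')$. Their polynomials lie in one finite-dimensional normed space. Let $q\ne0$ be a subsequential limit of $p_{F_n}/\|p_{F_n}\|$.

Since $\prec$ is open, a pair of weights in $\Omega_\pm$ for $L_F$ is in $\Omega_\pm$ for $L_{F_n}$ when $n$ is large. So $q$ is nonnegative on $\Omega_+$ and nonpositive on $\Omega_-$ for $L_F$. By Lemma 4(ii), $q$ is a nonzero constant multiple of $p_F$. Dividing by the values at $(R_1,R_2)$ gives $p_{F_n}\to p_F$. Hence $p$ is continuous.

*Representation.* Fix $y_0\in\mathcal Y$. For finitely supported $Q,Q'$, Taylor expansion at $(\delta_{y_0},\delta_{y_0})$ gives

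$$p(Q,Q')=\sum_{\substack{i+j\le r_0\\ i,j\le m_0}}\big(Q^{\otimes i}\otimes Q'^{\otimes j}\big)h_{ij}.$$

Here $i!\,j!\,h_{ij}(y_1,\dots,y_{i+j})$ is the mixed derivative of $p$ in the directions $\delta_{y_l}-\delta_{y_0}$, the first $i$ taken in $Q$ and the others in $Q'$. By polynomial interpolation, this derivative is a fixed linear combination of values of $p$ at mixtures of $\delta_{y_0},\dots,\delta_{y_{i+j}}$ with fixed weights. So $h_{ij}$ is continuous, and the identity extends to $\mathcal P^2$ by density. This gives $r(L)\le r_0$ and $m(L)\le m_0$. ∎

### A.3. Proof of Proposition 6

A matching for $L_F$ gives a matching for $L$: replace outcome $i$ by a draw from $R_i$. This preserves $\Psi$, the law of $U$, and equality of moments. By Lemma 5 we may therefore assume $\mathcal Y$ is finite.

Let $\mathcal S$ be $\mathcal W$ or $\mathcal W^u$, and let $\mathcal S_0=\{W\in\mathcal S:\Psi(W)=0\}$. Suppose there is no $k$-matching on $\mathcal S$. Let $\mu(W)$ list all monomials in $W$ of degree at most $k$, including the constant. We draw two conclusions.

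*First, $\mathcal S_0$ is the common zero set in $\mathcal S$ of a family of polynomials.* Otherwise $\mu(W)$ lies in the span of $\mu(\mathcal S_0)$ for some $W\notin\mathcal S_0$. Moving the terms with negative coefficients to the side of $\mu(W)$ and normalizing gives a $k$-matching.

*Second, some polynomial $q\not\equiv0$ of degree at most $k$ is nonnegative on $\mathcal S$ and vanishes on $\mathcal S_0$.* Let $\pi_0$ be uniform on finitely many points of $\mathcal S_0$ whose images span the same space as $\mu(\mathcal S_0)$. If $\int\mu\,d\pi_0$ were in the relative interior of the convex hull of $\mu(\mathcal S)$, it would have a finite convex representation giving positive weight to a point outside $\mathcal S_0$. This would be a $k$-matching. So there is a proper supporting hyperplane at $\int\mu\,d\pi_0$. It defines a polynomial $q\ge0$ that vanishes on the support of $\pi_0$, and hence on $\mathcal S_0$.

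Now take $\mathcal S=\mathcal W^u$, identified with $\mathcal P^2$. The first conclusion allows us to apply Lemma 4. By the second conclusion and Lemma 4(iii), $p^2$ divides $q$. Hence $k\ge2r$, which proves the first assertion.

Finally take $\mathcal S=\mathcal W$ and $m<\infty$. Write $W=(aQ,bQ')$, where $a$ and $b$ are the probabilities of $U=0$ and $U=1$. Homogenizing $q$ to degree $k$ gives

$$q(aQ,bQ')=\sum_{i=0}^ka^ib^{k-i}q_i(Q,Q'),$$

where $q_i$ has degree at most $i$ in $Q$ and at most $k-i$ in $Q'$. For all fixed $a,b>0$, Lemma 4(iii) shows that the left side is a multiple of $p^2$. By linear independence of the functions $a^ib^{k-i}$, so is every $q_i$. A nonzero $q_i$ must then have $i\ge2m$ and $k-i\ge2m$. Hence $k\ge4m$. ∎
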